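# OPTIMAL CONTROL IN NONCONVEX POLYGONS: A SHORT PROOF OF SUPERCONVERGENCE ON GRADED MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic optimal control problem with constant control bounds is considered in a polygon with one reentrant corner. The control is discretized by piecewise constants and the state by linear finite elements on shape-regular, suitably graded meshes. Apel, Rösch, and Winkler proved that a projection of the discrete adjoint state approximates the optimal control with order $h^2$ in $L^2$, provided that the triangles on which the control has a kink have total area $O(h)$. A shorter proof is given that treats these triangles like all others and does not need the area assumption. It rests on the fact that composition with a smooth convex Lipschitz function preserves an $L^1$-bound of the Hessian, independently of the second derivative of that function.

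**Key words.** Linear-quadratic optimal control, control constraints, corner singularities, graded meshes, post-processing, superconvergence, bounded Hessian.

**AMS subject classifications.** 49K20, 49M25, 65N30, 65N50

## 1. Introduction

We study finite element approximations of the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

$$U_{\rm ad}:=\{u\in L^2(\Omega):\ a\le u\le b\ \text{a.e. in }\Omega\}, \tag{1.2}$$

in which $y=Su\in H^1_0(\Omega)$ is the weak solution of

$$Ly:=-\nabla\cdot(A\nabla y)+\vec a\cdot\nabla y+a_0y=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{1.3}$$

The domain $\Omega\subset\mathbb R^2$ is a bounded polygon with one reentrant corner, and $L$ is a coercive elliptic operator with smooth coefficients. The real numbers $a\le b$ and $\nu>0$ and the function $y_d\in L^2(\Omega)$ are given.

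First order error estimates for piecewise constant controls go back to Falk [9] and Geveci [10]. In convex domains, second order was obtained by Hinze [11], who leaves the control undiscretized, and by Meyer and Rösch [14], who keep piecewise constant controls and project the discrete adjoint state afterwards. Apel, Rösch, and Winkler [2] extended the latter result to nonconvex polygons by means of mesh grading. Their theorem is the subject of this paper.

The main obstacle is that the optimal control has kinks where it meets the bounds. In [2], the triangles on which the control fails to have weighted $H^2$-regularity are collected in a set $K_1$, and it is assumed that

$$\operatorname{meas}K_1\le ch. \tag{1.4}$$

The proof uses a weighted $W^{1,\infty}$-estimate of the adjoint state, which is derived from weighted $L^p$-regularity with $p>2$. It also needs a weighted product estimate outside $K_1$ and a maximum norm bound for the discrete solution operator.

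The later treatments known to us retain a classification of the elements and a hypothesis like (1.4), see Krumbiegel and Pfefferer [13], Droniou, Nataraj, and Shylaja [8], and Behringer, Meidner, and Vexler [5]. The discrete maximum norm bound can be avoided in [8], but the order in two dimensions is then $2-\varepsilon$.

We prove the estimates of [2, Theorem 3.2, Corollary 3.3, Theorem 3.4], for the same operators and the same range of the grading parameter, without any of these tools and without (1.4). The idea is to measure second derivatives in $L^1$. In this norm the kinks can be rounded off at a cost that does not depend on the rounding parameter, as one integration by parts shows (Lemma 2.3). Hence the ordinary error estimate for the midpoint rule covers the optimal control on the whole domain. The same local estimate also gives the finite element error on graded meshes. Beyond textbook facts, we quote only Kondrat'ev's weighted $H^2$-estimate for the Dirichlet problem.

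Several ingredients are due to others. The comparison of the discrete control with the centroid values of the exact one, and the sign argument in Section 5, come from [14] and [2]. The insertion of elementwise mean values is familiar from later work on post-processing, cf. Rösch and Vexler [16] and Apel and Winkler [3]. That truncation preserves bounded Hessians is known from Savaré [18], see also Savaré and Tomarelli [19]. We prove the version needed here with a test function of the kind used for equations with $L^1$-data, cf. Boccardo and Gallouët [6]. Interpolation estimates in $W^{2,1}$ are common in the theory of adaptive methods, see Nochetto and Veeser [15]. Our contribution is the use of these facts in the superconvergence proof, which we have not seen elsewhere.

Section 2 provides the regularity statements. The discrete problem and the main results are formulated in Section 3. Section 4 is devoted to interpolation and quadrature errors, and Section 5 completes the proofs. Section 6 gives an example in which (1.4) fails.

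We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, and $|D^2v|$ for the Frobenius norm of the Hessian. The generic constant $c$ depends only on $\Omega$, $L$, $\nu$, the grading parameter, and the mesh constants.

## 2. Regularity

Let $\Omega$ be a bounded Lipschitz polygon whose only reentrant corner lies at the origin and has the angle $\omega\in(\pi,2\pi)$. Put $r:=|x|$. The coefficients of $L$ are smooth in $\bar\Omega$, the matrix $A$ is symmetric and uniformly positive definite, and $a_0-\frac12\nabla\cdot\vec a\ge0$. Then the form

$$B(y,v):=\int_\Omega\big(A\nabla y\cdot\nabla v+(\vec a\cdot\nabla y)\,v+a_0yv\big)\,dx$$

is bounded and coercive on $H_0^1(\Omega)$. The operator $S$ and its $L^2$-adjoint $S^*$ map $L^2(\Omega)$ into $H^1_0(\Omega)$ and are characterized by

$$B(Sg,v)=(g,v)=B(v,S^*g)\qquad\forall v\in H_0^1(\Omega). \tag{2.1}$$

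The map $x\mapsto A(0)^{-1/2}x$ takes the reentrant corner to a corner with an angle $\omega'\in(\pi,2\pi)$. The singular exponent is $\lambda:=\pi/\omega'\in(\frac12,1)$. For the rest of the paper we fix a number $\mu$ with

$$0<\mu<\lambda .$$

We quote the following classical result.

**Lemma 2.1 (Kondrat'ev).** *Let $g\in L^2(\Omega)$, and let $z=Sg$ or $z=S^*g$. Then $z\in H^2_{\rm loc}(\Omega)$ and*

$$\|z\|_{H^1(\Omega)}+\|r^{1-\mu}D^2z\|\le c\|g\|. \tag{2.2}$$

This is the regularity theorem of [12] with the weight exponent $1-\mu\in(1-\lambda,1)$, see also [17, Lemmas 1 and 2]. It applies to both $L$ and $L^*$ because they have the same principal part.

For a bounded Lipschitz domain $G\subset\mathbb R^2$, the space $C^\infty(\bar G)$ is dense in $W^{2,1}(G)$, and

$$W^{2,1}(G)\hookrightarrow C(\bar G)\cap H^1(G), \tag{2.3}$$

see [1, Theorems 3.22 and 4.12].

**Corollary 2.2.** *The function $z$ of Lemma 2.1 is continuous in $\bar\Omega$, and*

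$$\|z\|_{L^\infty(\Omega)}+\|z\|_{W^{2,1}(\Omega)}\le c\|g\|. \tag{2.4}$$

*Proof.* We have $\|D^2z\|_{L^1(\Omega)}\le\|r^{\mu-1}\|\,\|r^{1-\mu}D^2z\|$, and $\|r^{\mu-1}\|$ is finite since $\mu>0$. Now apply (2.2) and (2.3). □

The next lemma will take care of the kinks. The point is that its bound does not involve $\phi''$.

**Lemma 2.3.** *Let $v\in W^{2,1}(\Omega)\cap H_0^1(\Omega)$, and let $\phi\in C^\infty(\mathbb R)$ be convex with $|\phi'|\le1$. Then $\phi\circ v\in W^{2,1}(\Omega)$ and*

$$\|D^2(\phi\circ v)\|_{L^1(\Omega)}\le4\|D^2v\|_{L^1(\Omega)}. \tag{2.5}$$

*Proof.* Since $v$ is bounded, $\psi:=\phi'(v)-\phi'(0)$ belongs to $H_0^1(\Omega)$. It satisfies $|\psi|\le2$ and $\nabla\psi=\phi''(v)\nabla v$. The chain rule and Green's formula give

$$D^2(\phi\circ v)=\phi'(v)D^2v+\phi''(v)\nabla v\nabla v^{\top},\qquad \int_\Omega\nabla\psi\cdot\nabla v\,dx=-\int_\Omega\psi\,\Delta v\,dx .$$

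To justify these identities, keep $\psi$ fixed and approximate $v$ in $W^{2,1}(\Omega)$ by functions from $C^\infty(\bar\Omega)$. By (2.3), the approximations also converge uniformly and in $H^1(\Omega)$, so every term passes to the limit in $L^1(\Omega)$.

Because $\phi''\ge0$, the first identity implies $|D^2(\phi\circ v)|\le|D^2v|+\nabla\psi\cdot\nabla v$. Integrating and using the second identity, we find

$$\|D^2(\phi\circ v)\|_{L^1(\Omega)}\le\|D^2v\|_{L^1(\Omega)}+2\|\Delta v\|_{L^1(\Omega)}\le(1+2\sqrt2)\|D^2v\|_{L^1(\Omega)}.\qquad\square$$

We turn to the control problem. By strong convexity it has a unique solution $\bar u$. With $\bar y:=S\bar u$ and $\bar p:=S^*(\bar y-y_d)$, this solution is characterized by $(\bar p+\nu\bar u,u-\bar u)\ge0$ for all $u\in U_{\rm ad}$. Thus $\bar u$ is the $L^2$-projection of $-\bar p/\nu$ onto $U_{\rm ad}$, that is,

$$\bar u=\Pi(-\bar p/\nu),\qquad \Pi(t):=\max(a,\min(b,t))=\tfrac12\big(a+b+|t-a|-|t-b|\big). \tag{2.6}$$

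As $\Pi$ has Lipschitz constant at most one, $\bar u$ belongs to $C(\bar\Omega)\cap H^1(\Omega)$, and $|\nabla\bar u|\le|\nabla\bar p|/\nu$. We abbreviate

$$M:=\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|$$

and obtain from (2.2) and (2.4)

$$\|\bar y-y_d\|+\|\nabla\bar u\|+\|D^2\bar p\|_{L^1(\Omega)}\le cM. \tag{2.7}$$

## 3. Discretization and main results

Let $(T_h)_{h>0}$ be a regular family of triangulations of $\bar\Omega$ in the sense of Ciarlet [7], so the meshes are conforming and shape-regular. For a triangle $T$, put $h_T:=\operatorname{diam}T$ and $r_T:=\inf_T r$. As in [2], the meshes are graded according to

$$\begin{aligned}c_1h^{1/\mu}&\le h_T\le c_2h^{1/\mu}&&\text{if }r_T=0,\\ c_1hr_T^{1-\mu}&\le h_T\le c_2hr_T^{1-\mu}&&\text{if }r_T>0.\end{aligned} \tag{3.1}$$

Since $\Omega$ is bounded, it follows that $h_T\le ch$ and $|T|\le ch^2$ for all $T\in T_h$.

Let $U_h$ be the space of piecewise constant functions, and let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions with zero boundary values. The operators $S_h,S_h^*:L^2(\Omega)\to V_h$ are defined by (2.1) with $V_h$ in place of $H_0^1(\Omega)$. They are adjoint to each other and, by coercivity, bounded in $L^2(\Omega)$ uniformly in $h$.

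We need two maps into $U_h$. On a triangle $T$, the function $Q_hv$ equals the mean value of $v$, and $R_hv$ equals the value of $v$ at the centroid. Thus $Q_h$ is the $L^2$-orthogonal projection onto $U_h$, whereas $R_h$ is defined for continuous functions and commutes with $\Pi$.

The discrete problem reads

$$\min_{u_h\in U_h\cap U_{\rm ad}}\ \frac12\|S_hu_h-y_d\|^2+\frac\nu2\|u_h\|^2. \tag{3.2}$$

**Remark 3.1.** Let $\bar u_h$ be the unique solution of (3.2), and put $\bar y_h:=S_h\bar u_h$ and $\bar p_h:=S_h^*(\bar y_h-y_d)$. The optimality condition is $(Q_h\bar p_h+\nu\bar u_h,u_h-\bar u_h)\ge0$ for all $u_h\in U_h\cap U_{\rm ad}$. Varying $u_h$ on one triangle at a time gives

$$\bar u_h=\Pi(-Q_h\bar p_h/\nu). \tag{3.3}$$

In the following three statements, $\Omega$ and $L$ are as in Section 2, and $y_d\in L^2(\Omega)$. Nothing is assumed about the active set.

**Theorem 3.2.** *On a regular family of meshes satisfying (3.1) with $0<\mu<\lambda$, we have*

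$$\|\bar u_h-R_h\bar u\|\le ch^2M. \tag{3.4}$$

**Corollary 3.3.** *On the same meshes, the state and the adjoint state satisfy*

$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|\le ch^2M. \tag{3.5}$$

**Theorem 3.4.** *On the same meshes, the post-processed control $\tilde u_h:=\Pi(-\bar p_h/\nu)$ satisfies*

$$\|\bar u-\tilde u_h\|\le ch^2M. \tag{3.6}$$

For bounded $y_d$ we have $M\le c(\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|_{L^\infty(\Omega)})$. These results therefore contain the equally numbered results of [2]. They are proved in Section 5.

## 4. Finite element and quadrature estimates

Let $I_h$ denote piecewise linear nodal interpolation. We begin with the local estimate on which this section is based.

**Lemma 4.1.** *For $T\in T_h$ and $v\in W^{2,1}(T)$ we have*

$$\|\nabla(v-I_hv)\|_{L^2(T)}+\|(Q_h-R_h)v\|_{L^\infty(T)}\le c\|D^2v\|_{L^1(T)}, \tag{4.1}$$

$$\|D^2v\|_{L^1(T)}\le ch\,\|r^{1-\mu}D^2v\|_{L^2(T)}. \tag{4.2}$$

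*Proof.* On the reference triangle, both terms on the left of (4.1) are continuous seminorms on $W^{2,1}$ by (2.3), and both vanish for affine $v$. The Bramble–Hilbert argument [7, Theorem 3.1.1] gives (4.1) there. In two dimensions all three terms are invariant under dilations, so shape regularity yields (4.1) on $T$.

By the Cauchy–Schwarz inequality, (4.2) follows from $\|r^{\mu-1}\|_{L^2(T)}\le ch$. If $r_T>0$, this norm is at most $h_Tr_T^{\mu-1}\le c_2h$. If $r_T=0$, then $T\subset\{r\le h_T\}$, and the norm is at most $(\pi/\mu)^{1/2}h_T^\mu\le ch$. □

The first estimate of the next lemma is well known, cf. [4]. We include its proof because it comes at almost no extra cost.

**Lemma 4.2.** *For all $g\in L^2(\Omega)$ we have*

$$\|(S-S_h)g\|+\|(S^*-S_h^*)g\|\le ch^2\|g\|. \tag{4.3}$$

*Moreover,*

$$\|(Q_h-R_h)\bar p\|\le ch^2M. \tag{4.4}$$

*Proof.* Let $z=Sg$ or $z=S^*g$. Combine (4.1) with (4.2), square, and sum over $T$. With $|T|\le ch^2$ and (2.2), this gives

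$$\|\nabla(z-I_hz)\|\le ch\|g\|,\qquad\|(Q_h-R_h)z\|\le ch^2\|g\|.$$

The second inequality with $g=\bar y-y_d$ yields (4.4). The first one and Céa's lemma show that $w:=(S-S_h)g$ satisfies $\|\nabla w\|\le ch\|g\|$. By Galerkin orthogonality,

$$\|w\|^2=B(w,S^*w-I_hS^*w)\le ch^2\|g\|\,\|w\|.$$

This proves (4.3) for $S-S_h$. Its adjoint has the same operator norm. □

We now show that the midpoint rule remains second order accurate in $L^1$ after truncation.

**Lemma 4.3.** *For all $v\in W^{2,1}(\Omega)\cap H_0^1(\Omega)$ we have*

$$\|(Q_h-R_h)\Pi(v)\|_{L^1(\Omega)}\le ch^2\|D^2v\|_{L^1(\Omega)}. \tag{4.5}$$

*Proof.* The operator $Q_h-R_h$ is linear and annihilates constants. By the formula for $\Pi$ in (2.6), it suffices to prove (4.5) with $|v-k|$, $k\in\{a,b\}$, in place of $\Pi(v)$.

For $\varepsilon>0$, the function $\phi_\varepsilon(t):=\sqrt{(t-k)^2+\varepsilon^2}$ is smooth and convex, and $|\phi_\varepsilon'|\le1$. From (4.1) and Lemma 2.3 we get

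$$\|(Q_h-R_h)(\phi_\varepsilon\circ v)\|_{L^1(\Omega)}\le c\sum_{T\in T_h}|T|\,\|D^2(\phi_\varepsilon\circ v)\|_{L^1(T)}\le ch^2\|D^2v\|_{L^1(\Omega)},$$

where $c$ does not depend on $\varepsilon$ or $k$. As $\varepsilon\to0$, the functions $\phi_\varepsilon\circ v$ converge to $|v-k|$ uniformly. Their mean values and centroid values converge as well, and the assertion follows. □

**Corollary 4.4.** *The functions $\hat y_h:=S_hR_h\bar u$ and $\hat p_h:=S_h^*(\hat y_h-y_d)$ satisfy*

$$\|\bar y-\hat y_h\|+\|\bar p-\hat p_h\|\le ch^2M. \tag{4.6}$$

*Proof.* Put $d:=S(\bar u-R_h\bar u)$ and $z:=S^*d$. We use the orthogonality of $Q_h$, Poincaré's inequality on each triangle, and Lemma 4.3 with $v=-\bar p/\nu$:

$$\begin{aligned}\|d\|^2=(\bar u-R_h\bar u,z)&=(\bar u-Q_h\bar u,\,z-Q_hz)+\big((Q_h-R_h)\bar u,\,z\big)\\ &\le ch^2\|\nabla\bar u\|\,\|\nabla z\|+ch^2\|D^2\bar p\|_{L^1(\Omega)}\|z\|_{L^\infty(\Omega)}.\end{aligned}$$

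By (2.2), (2.4), and (2.7), the right-hand side is at most $ch^2M\|d\|$. Hence $\|d\|\le ch^2M$. Since $\|R_h\bar u\|\le cM$, the assertion follows from (4.3), (2.7), and the identities

$$\bar y-\hat y_h=d+(S-S_h)R_h\bar u,\qquad \bar p-\hat p_h=(S^*-S_h^*)(\bar y-y_d)+S_h^*(\bar y-\hat y_h).\qquad\square$$

## 5. Proof of the superconvergence results

Let $e:=R_h\bar u-\bar u_h\in U_h$. By definition,

$$\hat y_h-\bar y_h=S_he,\qquad\hat p_h-\bar p_h=S_h^*S_he. \tag{5.1}$$

*Proof of Theorem 3.2.* The function $\Pi$ is nondecreasing and has Lipschitz constant at most one. Therefore

$$(\Pi(s)-\Pi(t))^2\le(s-t)(\Pi(s)-\Pi(t))\qquad\forall s,t\in\mathbb R.$$

We apply this pointwise with $s=-R_h\bar p/\nu$ and $t=-Q_h\bar p_h/\nu$. By (2.6) and (3.3), $\Pi(s)-\Pi(t)=e$. Integrating and using $e\in U_h$, we obtain

$$\nu\|e\|^2\le(Q_h\bar p_h-R_h\bar p,\,e)=(\bar p_h-\hat p_h,e)+(\hat p_h-\bar p,e)+\big((Q_h-R_h)\bar p,\,e\big).$$

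The first term on the right equals $-\|S_he\|^2\le0$ by (5.1). The other two are bounded by $ch^2M\|e\|$ according to (4.6) and (4.4). This proves (3.4). □

*Proof of Corollary 3.3.* By (5.1) and (3.4),

$$\|\hat y_h-\bar y_h\|+\|\hat p_h-\bar p_h\|\le c\|e\|\le ch^2M.$$

Together with (4.6), this gives (3.5). □

*Proof of Theorem 3.4.* The Lipschitz continuity of $\Pi$ and (3.5) yield

$$\|\bar u-\tilde u_h\|\le\nu^{-1}\|\bar p-\bar p_h\|\le ch^2M.\qquad\square$$

## 6. An example

This section is not needed for the proofs. It shows that (1.4) can fail even if the adjoint state is smooth, so that the results of Section 3 cover more problems than those of [2].

Take $a=0$ and $b=\nu=1$. Choose a closed disc in $\Omega$ with center $\xi$ and radius $\rho$, put $t(x):=\rho^2-|x-\xi|^2$, and define

$$q:=\begin{cases}\exp(-1/t)\sin(1/t)&\text{where }t>0,\\0&\text{elsewhere,}\end{cases}\qquad y_d:=Sq^++L^*q,$$

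with $q^+:=\max(q,0)$. Then $q\in C_0^\infty(\Omega)$, $|q|\le1$, and $y_d\in L^\infty(\Omega)$. The adjoint state of the control $q^+$ is $-q$, and $\Pi(q)=q^+$. Hence the optimality condition (2.6) holds, and $\bar u=q^+$.

For all large $n\in\mathbb N$, the set $C_n:=\{t=1/(n\pi)\}$ is a circle of radius at least $\rho/2$ on which $q=0$ and $\nabla q\ne0$. The gradient of $\bar u$ jumps across $C_n$. Thus every triangle whose interior meets $C_n$ belongs to $K_1$.

These triangles cover $C_n$, because a circle meets the edges of the mesh in finitely many points only. Their diameters are at most $ch$, so their number is at least a fixed multiple of $1/h$. For small $h$ they stay away from the corner. By (3.1) and shape regularity, each of them then has an area of at least a fixed multiple of $h^2$. Their total area is therefore at least $\kappa h$, with $\kappa>0$ independent of $n$ and $h$.

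Given any $N$ of these circles, no triangle meets two of them once $h$ is small enough. Then $\operatorname{meas}K_1\ge N\kappa h$, and consequently

$$h^{-1}\operatorname{meas}K_1\to\infty\qquad\text{as }h\to0 .$$

So (1.4) is violated on every regular family of meshes satisfying (3.1), while the estimates (3.4)–(3.6) hold.
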